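# Formation Under Path Loss: The Exact Capacity Threshold for Not Losing a Diffusing Leader

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a wireless formation, a large control error lengthens the links, and longer links carry less of the information needed to correct it. This article derives the limits that this coupling imposes on all codes and controllers. We consider $N$ second-order agents with bounded random process noises. The $N-1$ followers learn about an uncontrolled leader only through peak-power-limited Gaussian links of capacity $C(r)$ at distance $r$. The leader's encoder may observe the whole system. With linear drag, the leader diffuses with variance $\sigma^2$ per step and coordinate. For this case, in dimension $n\ge3$ and with $r^2C(r)\to\kappa$, we prove a sharp threshold at
$$(N-1)\kappa=\tfrac12(n-2)^2\sigma^2 .$$
Below it, all followers lose the leader almost surely under every code and controller. Above it, an explicit design returns the whole formation to a fixed accuracy infinitely often. The constant comes from Hardy's inequality and gives the exact critical transmit power in three-dimensional free space. For one follower in three dimensions, we also locate the threshold for each time-averaged error moment within a factor $27/8$. Without drag, the critical path loss exponent drops from $2$ to $2/3$, so no finite power keeps the leader in free space.

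## I. Introduction

### A. Motivation and Related Work

The agents of a formation move the antennas on which their coordination depends. Chen, Cong, Zhou, Cheng, and Wang [1] brought this coupling into formation control by giving each link a distance-dependent Shannon capacity. They showed that slower transmission eventually shrinks the region of guaranteed decoding, because position uncertainty outgrows radio range. Their limits on the data rate concern fixed-length packets that are decoded without error below capacity, and they leave source coding aside. This raises the question of which limits remain when every code and controller is allowed.

Results on control over communication channels fall into two classes:

- **State-independent class:** Data-rate theorems compare the instability of a plant with the rate or capacity of a channel [2]–[5], and rate-cost theorems bound the attainable performance [6]. The channel law does not depend on the plant state. For integrator dynamics the data-rate threshold is zero, which says nothing about a capacity that vanishes as the error grows.
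- **State-dependent class:** Hu and Lemmon [7], [8] gave sufficient conditions for the stability of specific leader-follower schemes over state-dependent fading channels. The design in [1] also belongs here. Converse results are known for multiplicative observation noise [9], but that model has no encoder.

Related questions arise in tracking. McCulloch and Nahum [10] studied phase transitions for a diffusing target watched by a fixed sensor array, using renormalization arguments and simulation. Strategies for pursuing a moving odor source are studied in [11]. To our knowledge, no exact threshold valid for all codes has been obtained for links with path loss.

### B. Our Contributions

We use the agent dynamics of [1] with an optional drag term, random bounded noises, and an uncontrolled leader. Each link is a Gaussian channel with the capacity assumed in [1] and a peak power limit. The leader's encoder may observe the whole system.

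- **Exact threshold.** With drag, in dimension $n\ge3$, we find the capacity threshold between permanent loss of the leader and recurrence of the formation, for every $N$ (Theorems 1 and 5). The converse allows arbitrary relaying and unbounded inputs. The matching design has bounded inputs and uses only the given noisy links.
- **Accuracy.** With drag, for one follower in three dimensions, a bounded time-averaged $\eta$th error moment is impossible if $\kappa<\sigma^2(\eta+2)^2/3$. It is achievable if $\kappa>\sigma^2(\eta+3)^2/2$ (Theorems 2 and 4).
- **No drag.** For the double integrators of [1], the critical path loss exponent is $2/3$ in every dimension (Theorems 3 and 4). Above it, the capacity of the leader's links summed over all time has finite mean.

Several tools are classical. The balance between entropy production and received information appears in filtering theory [12], and entropy growth is used to prove transience in [5]. We use Arimoto's order-$\alpha$ functional [13], Nash's argument [14], Lamperti's drift method [15], Korobov's implicit Lyapunov function [16], and the Riesz equilibrium measure of a ball [17]. The main new step bounds what the followers can learn, wherever they move, by a sharp Hardy inequality for the leader's random walk.

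### C. Article Organization

Section II gives the model and the problems. Section III states the fundamental limits, Section IV gives the designs, and Section V concludes. The longer proofs are in the appendices.

### D. Notation

We write $\|\cdot\|$ for the Euclidean or induced matrix norm, $\|\cdot\|_\alpha$ for the $L^\alpha(\mathbb R^n)$ norm, $\nabla^2$ for the Laplacian, and $D(\cdot\|\cdot)$ for relative entropy. The map $\chi_L$ clips each coordinate to $[-L,L]$. The letter $c$ denotes positive constants that may change between occurrences.

## II. System Model and Problem Description

### A. System Model

Agent $i\in\{1,\dots,N\}$, where $N\ge2$, moves in $\mathbb R^n$ according to
$$
\begin{aligned}
p_{i,k+1}&=p_{i,k}+hv_{i,k}+\tfrac{h^2}{2}u_{i,k}+w^p_{i,k},\\
v_{i,k+1}&=\theta v_{i,k}+hu_{i,k}+w^v_{i,k}.
\end{aligned}\tag{1}
$$
The case $\theta=1$ is the model of [1], and $\theta\in[0,1)$ adds linear drag. The initial states are deterministic and known to all agents. The process noises are independent. Each has a bounded, rotation-invariant density that is supported in a ball and does not depend on $k$.

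Agent 1 is the leader and has $u_{1,k}=0$. The other $N_f=N-1$ agents are followers.

**Remark 1.** If all agents were controlled and knew their own states, each could track a prearranged trajectory without communicating. A limit valid for all designs therefore requires some motion that cannot be prearranged. The leader supplies it.

Each agent has its own band of width $B_w$, which provides $d=2B_wh$ real dimensions per step. We assume that $d\ge n$ is an integer. Agent $j$ receives from agent $i$
$$
y_{j,i,k}=\sqrt{\varUpsilon(\|p_{i,k}-p_{j,k}\|)}\,S_{j,i,k}+\zeta_{j,i,k},\qquad \|S_{j,i,k}\|^2\le d. \tag{2}
$$
The $\zeta_{j,i,k}$ are independent standard Gaussian vectors in $\mathbb R^d$. The signal $S_{j,i,k}$ may depend on the receiver. The signal-to-noise ratio $\varUpsilon$ is positive, bounded, and nonincreasing. The path loss law of [1], capped in the near field, is
$$
\varUpsilon(r)=\frac{P^{\rm tx}g_{d_0}}{W}\Big(\frac{d_0}{\max\{r,d_0\}}\Big)^{\psi}, \tag{3}
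$$
with transmit power $P^{\rm tx}$, noise power $W$, and gain $g_{d_0}$ at the reference distance $d_0$.

The capacity in nats per step and its linearization are
$$C(r)=\tfrac d2\ln(1+\varUpsilon(r)),\qquad \Lambda(r)=\tfrac d2\varUpsilon(r).$$
We have $C\le\Lambda\le cC$. When $\theta<1$, we assume that the limit
$$\kappa:=\lim_{r\to\infty}r^2C(r)=\lim_{r\to\infty}r^2\Lambda(r)\in[0,\infty]$$
exists, as it does for (3).

Let $\mathcal F_k$ be the history of the whole system up to the states at step $k$, before the receptions of that step.

**Definition 1 (Design).** A design chooses the signals and inputs by measurable, possibly randomized, rules. A follower's signals at step $k$ depend on its own states up to $k$ and its earlier receptions. Its input may also depend on its receptions at step $k$. The leader's signals may depend on all of $\mathcal F_k$.

### B. Problem Description

Let $\Delta_{j,1}$ be the desired position of follower $j$ relative to the leader, and put
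$$\delta_k=\max_{j\ge2}\|p_{j,k}-p_{1,k}-\Delta_{j,1}\|,\qquad r_k=\min_{j\ge2}\|p_{j,k}-p_{1,k}\|.$$

**Definition 2 (Formation Performance).** A design

1. *loses the leader* if $r_k\to\infty$ almost surely;
2. is *recurrent* if there is a constant $\delta$ such that, almost surely, $\delta_k\le\delta$ infinitely often;
3. is *$\eta$-stable*, for $\eta>0$, if $\limsup_{T\to\infty}T^{-1}\sum_{k<T}\mathbb E\,\delta_k^\eta<\infty$.

**Problem 1 (Fundamental Limits).** For which capacity profiles does every design lose the leader, or fail to be $\eta$-stable?

**Problem 2 (Integrated Design).** How can coding and control be combined to reach these limits?

## III. Analysis of Fundamental Limits of Channel Capacity

We first describe the leader's position uncertainty, then quantify how fast it grows, and finally state the limits.

### A. Analysis of Position Uncertainty

For $\theta<1$, define $z_{i,k}=p_{i,k}+\frac{h}{1-\theta}v_{i,k}$. By (1),
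$$
z_{i,k+1}=z_{i,k}+h'u_{i,k}+\xi_{i,k},\qquad \xi_{i,k}=w^p_{i,k}+\tfrac{h}{1-\theta}w^v_{i,k}, \tag{4}
$$
where $h'=h^2/2+h^2/(1-\theta)$. Thus $z_k:=z_{1,k}$ is a random walk with bounded increments $\xi_k:=\xi_{1,k}$. The leader's speed is bounded, so $\|z_k-p_{1,k}\|$ is bounded by a constant. Define $\sigma$ and $\kappa_c$ by
$$\mathbb E\,\xi_k\xi_k^T=\sigma^2I_n,\qquad \kappa_c=\tfrac12(n-2)^2\sigma^2 .$$

**Lemma 1 (Spread of Position).** Let $f$ be a bounded density on $\mathbb R^n$ with bounded support. Let $X_1,\dots,X_k$ be independent with densities between $f/2$ and $2f$, and let $a_i\ge a>0$. Then $\sum_ia_iX_i$ has density at most $c(a^2k)^{-n/2}$, where $c$ depends only on $f$.

*Proof:* The case $k\le2$ is immediate. The characteristic functions satisfy
$$|\varphi_i(\omega)|\le\tfrac12(1+|\hat f(\omega)|)\le e^{-c\min\{1,\|\omega\|^2\}}.$$
In the Fourier inversion integral, the region $\|\omega\|\le1/a$ therefore contributes at most $c(a^2k)^{-n/2}$. On its complement, bound $k-2$ factors as above and the other two by Cauchy–Schwarz and Plancherel. This contributes at most $ca^{-n}e^{-ck}$. ∎

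We say that the leader is *muted* at a step if its signals are replaced by zero while all other rules stay the same. If it is always muted, the followers' positions are independent of its process noises.

**Lemma 2 (Cost of Muting).** Let $\mathbb P$ be the law of the states and receptions under a design. Let $\mathbb Q$ be their law when the leader is muted on a fixed set $\mathcal M$ of steps. Then
$$D(\mathbb Q\|\mathbb P)\le\mathbb E_{\mathbb Q}\sum_{k\in\mathcal M}\sum_{j\ge2}\Lambda(\|p_{1,k}-p_{j,k}\|). \tag{5}$$
If $\mathbb Q$ also changes the law of the leader's noise sequence, the relative entropy of that change is added. For every event $E$ with $\mathbb Q(E)>0$,
$$\mathbb P(E)\ge\exp\Big(-\frac{D(\mathbb Q\|\mathbb P)+\ln2}{\mathbb Q(E)}\Big). \tag{6}$$

*Proof:* Shifting a standard Gaussian by $m$ has relative entropy $\|m\|^2/2$, so the chain rule gives (5) and its extension. Data processing gives $D(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\ln(1/\mathbb P(E))-\ln2$. ∎

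Given $\mathcal F_k$, the future is again a system of the same kind with known initial states. Any bound that is uniform over designs and reachable initial states thus holds conditionally on $\mathcal F_k$. We call this *restarting*.

### B. Property of Uncertainty Growth

Let $\theta<1$ and $\alpha\in(1,2)$. For nonnegative $f\in L^1\cap L^\alpha$, put
$$\mathcal Tf(x)=\mathbb Ef(x-\xi_0),\qquad \mathcal J(f)=\|f\|_\alpha^\alpha-\|\mathcal Tf\|_\alpha^\alpha .$$
Thus $\mathcal J$ measures how much one step of the leader flattens a density.

**Proposition 1 (Hardy and Nash Inequalities).** Let $n\ge3$.

(i) For every $0<\lambda<(\alpha-1)\kappa_c/\alpha$, there is an $R$ such that, for all $f$ and all $q\in\mathbb R^n$,
$$\lambda\int\frac{(\mathcal Tf)(x)^\alpha}{R^2+\|x-q\|^2}\,dx\le\mathcal J(f). \tag{7}$$

(ii) For all $f$ and all $t\ge1$,
$$\|f\|_\alpha^\alpha\le ct\,\mathcal J(f)+ct^{-n(\alpha-1)/2}\|f\|_1^\alpha. \tag{8}$$

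*Proof:* See Appendix A. ∎

**Remark 2.** The following heuristic explains $\kappa_c$. Diffusion raises the entropy of a posterior density $f$ at rate $2\sigma^2\int\|\nabla\sqrt f\|^2$. A receiver at $q$ lowers it at rate at most about $\kappa\int f(x)\|x-q\|^{-2}dx$. Hardy's inequality says that the first rate is at least $\kappa_c\int f(x)\|x-q\|^{-2}dx$, for every $f$ and $q$.

### C. Fundamental Limits of Channel Capacity

**Theorem 1 (Loss of the Leader With Drag).** Let $\theta<1$ and $n\ge3$. If $N_f\kappa<\kappa_c$, every design loses the leader.

*Proof:* See Appendix B. ∎

Only the tail of the capacity profile enters this condition. No finite capacity at the nominal formation distances can compensate for it. The proof also applies when the followers share all their information without noise.

**Theorem 2 (Limit on Formation Accuracy).** Let $\theta<1$ and $n=3$. If $N_f\kappa<\sigma^2(\eta+2)^2/3$, no design is $\eta$-stable.

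*Proof:* See Appendix C. ∎

**Theorem 3 (Loss of the Leader Without Drag).** Let $\theta=1$ and $n\ge1$. Suppose that $\Lambda(r)\le\Gamma(1+r)^{-\psi}$ with $\psi>2/3$. Then every design satisfies
$$\mathbb E\sum_{k\ge0}(1+r_k)^{-\psi}\le ce^{c\Gamma}, \tag{9}$$
where $c$ depends only on $n$, $N$, $h$, $\psi$, and the leader's noise laws. In particular, the design loses the leader, and $\mathbb E\sum_kC(r_k)<\infty$.

*Proof:* See Appendix D. ∎

Under (3) with $\psi>2/3$, the expected time that a drag-free formation spends within any fixed accuracy is thus at most exponential in $P^{\rm tx}$. This does not contradict the stability theorem of [1], where decoding below capacity is error-free and the power has no fixed cap.

## IV. Integrated Design of Formation Control and Coding

### A. Formation Control Design

Let $\theta<1$. Follower $j$ keeps a reference $q_{j,k}$, with $q_{j,0}=z_0$, and applies
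$$u_{j,k}=(q_{j,k+1}+\Delta_{j,1}-z_{j,k})/h'. \tag{10}$$
Then $z_{j,k+1}=q_{j,k+1}+\Delta_{j,1}+\xi_{j,k}$. If the reference has bounded increments, the input and the velocity are bounded, and
$$p_{1,k}-p_{j,k}=z_k-q_{j,k}+O(1). \tag{11}$$

The leader uses only $n$ signal coordinates and sends the *bearing beacon*
$$S_{j,1,k}=\sqrt d\,\frac{p_{1,k}-p_{j,k}}{\|p_{1,k}-p_{j,k}\|}, \tag{12}$$
or zero if the positions coincide. The followers discard the other coordinates. For $0<\kappa<\infty$ and $x=z_k-q_{j,k}$, the received mean is
$$\sqrt{2\kappa}\,\frac{x}{\|x\|^2}+o(\|x\|^{-1})\qquad(\|x\|\to\infty). \tag{13}$$
If $\kappa=\infty$, the leader attenuates (12) to obtain (13) with any desired finite $\kappa$.

**Remark 3.** The signal (12) depends only on the direction of radiation. It can be viewed as $n$ orthogonal carriers with fixed dipole patterns, as in a radio navigation beacon. In that form it needs no feedback.

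We use two facts about clipping a standard Gaussian vector $\zeta$. As $L\to\infty$,
$$\sup_{0<\|m\|\le1}\frac{\|\mathbb E\chi_L(m+\zeta)-m\|}{\|m\|}\to0,\qquad \mathbb E\chi_L(\zeta)\chi_L(\zeta)^T\to I_n. \tag{14}$$
The first holds because each coordinate of the mean vanishes at $m_i=0$ and has derivative $\mathbb P(|m_i+\zeta_i|<L)$.

**Lemma 3 (Inward Drift).** Let $0<s<\gamma-n+2$. There is an $\varepsilon>0$ such that, for every $c_0$, there are $R\ge1$ and $c>0$ with the following property. If $\|x\|\ge R$ and a random vector $X$ satisfies
$$\Big\|\mathbb EX+\frac{\sigma^2\gamma x}{\|x\|^2}\Big\|\le\frac{\varepsilon}{\|x\|},\qquad\|\mathbb EXX^T-2\sigma^2I_n\|\le\varepsilon,\qquad\mathbb E\|X\|^{s+3}\le c_0,$$
then $\mathbb E\|x+X\|^s\le\|x\|^s-c\|x\|^{s-2}$.

*Proof:* The first- and second-order Taylor terms have mean
$$s\sigma^2\|x\|^{s-2}\big(n+s-2-\gamma+O(\varepsilon)\big).$$
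The remainder is at most $c\|x\|^{s-3}\|X\|^3+c\|x\|^{-3}\|X\|^{s+3}$, as one sees by treating $\|X\|\le\|x\|/2$ and its complement separately. Its mean is $O(\|x\|^{s-3})$. ∎

**Theorem 4 (Moment Stability).** For any $N$ and $\eta>0$, an $\eta$-stable design with bounded inputs exists if either

(i) $\theta<1$ and $\kappa>\sigma^2(n+\eta)^2/2$; or

(ii) $\theta=1$ and $r^{2/3}C(r)\to\infty$.

*Proof:* See Appendix E. ∎

In case (ii), the leader's signal to each follower uses their relative position and velocity.

**Remark 4 (Power Control).** Let $\theta=1$, and let the power in (3) grow as $r^a$ for $r\ge d_0$, where $0\le a\le\psi$. By Theorems 3 and 4, the leader is lost if $a<\psi-2/3$, while $\eta$-stability is achievable for every $\eta$ if $a>\psi-2/3$. The power control of [1] corresponds to $a=\psi$.

### B. Integrated Design

To reach the threshold of Theorem 1, the followers must pool their receptions over their own noisy links. Fix an integer $L$. A *round* with parameter $K$ has three phases, with $J=\lceil K^{3/4}\rceil$.

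1. **Listening ($K$ steps).** The references stay fixed. Follower $j$ computes $\chi_L(K^{-1/2}\sum_ky_{j,1,k})$. It rounds each coordinate randomly, without bias, to an adjacent multiple of $1/K$. Call the result $Y_j$.
2. **Exchange ($J$ steps).** The references stay fixed. Follower $j$ broadcasts the $O(\ln K)$ bits of $Y_j$, sending each one $\lfloor\sqrt K\rfloor$ times as $\pm\sqrt d$ in one coordinate. Receivers decode each bit by the sign of the sum and clip the decoded vectors by $\chi_L$.
3. **Motion ($J$ steps).** Each follower adds its decoded value of $\sigma\sqrt{K/N_f}\sum_jY_j$ to its reference in $J$ equal increments.

A *stage* starting at step $k$ uses $K=\max\{k,K_0\}$, where $K_0$ is a large constant. It consists of a number of rounds that is polynomial in $K$. Each follower then retraces its reference to $z_0$, which removes any disagreement caused by decoding errors, and the next stage begins. All reference increments are at most $\sigma L\sqrt{nN_f}$, independently of $K$.

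**Theorem 5 (Integrated Design).** Let $\theta<1$ and $n\ge3$. If $N_f\kappa>\kappa_c$, the parameters can be chosen so that this design is recurrent and has bounded inputs.

*Proof:* See Appendix F. ∎

**Corollary 1 (Critical Transmit Power).** Let $\theta<1$ and $n=3$, with path loss (3).

(i) If $\psi>2$, every design loses the leader at every finite power.

(ii) If $\psi<2$, $\eta$-stability is achievable for every $\eta$ at every positive power.

(iii) If $\psi=2$, every design loses the leader when $P^{\rm tx}<P_c$, and a recurrent design exists when $P^{\rm tx}>P_c$, where
$$P_c=\frac{\sigma^2W}{2(N-1)\,hB_w\,g_{d_0}d_0^2}. \tag{15}$$

*Proof:* In the three cases, $\kappa$ equals $0$, $\infty$, and $hB_wP^{\rm tx}g_{d_0}d_0^2/W$, respectively. Apply Theorems 1, 4, and 5. ∎

### C. Numerical Example

Take the radio parameters of [1]: $h=0.05$ s, $B_w=10^6$ Hz, $d_0=1$ m, $g_{d_0}=(16\pi)^{-2}$, $W=2.6\times10^{-4}$ W, and $\psi=2$. Let $n=3$ and $\theta=0.999$, and let both noises be uniform on balls of radius $0.5$. Then $\sigma^2=125.05\ \mathrm m^2$.

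Formula (15) gives $P_c\approx0.82$ mW for two agents and $P_c\approx0.16$ mW for six. For two agents, time-averaged mean-square stability is impossible below $8.7$ mW and achievable above $20.6$ mW.

## V. Conclusion

We have studied leader-follower formations over Gaussian links whose capacity depends on the distances being controlled. With drag and $n\ge3$, recurrence and permanent loss are separated by the exact threshold $(N-1)\kappa=(n-2)^2\sigma^2/2$. Without drag, the critical path loss exponent is $2/3$.

The equality cases are not decided here. The moment thresholds for $n=3$ are determined only within a factor $\frac32\big(\frac{\eta+3}{\eta+2}\big)^2N_f$. The threshold for a leader with neither feedback nor a direction-dependent signal also remains open.

## Appendix A: Proof of Proposition 1

(i) By translation invariance, take $q=0$. We use a Schur test. Put
$$\varrho=(R^2+\|x\|^2)^{1/2},\qquad\phi=-\tfrac{n-2}{\alpha}\ln\varrho,$$
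$$g_1=e^{(\alpha-1)\phi},\qquad g_2=(\mathcal Tg_1)^{1/(\alpha-1)},\qquad g_3=g_1/(\mathcal Tg_2)^{\alpha-1}.$$
Hölder's inequality gives $(\mathcal Tf)^\alpha\le(\mathcal Tg_2)^{\alpha-1}\mathcal T(f^\alpha g_2^{1-\alpha})$. Since $\xi_0$ is symmetric,
$$\int g_3(\mathcal Tf)^\alpha\le\int g_1\mathcal T(f^\alpha g_2^{1-\alpha})=\int(\mathcal Tg_1)f^\alpha g_2^{1-\alpha}=\int f^\alpha. \tag{16}$$

The derivatives of $\phi$ of order $i=1,2,3$ are $O(\varrho^{-i})$, uniformly in $R\ge1$. Since $\xi_0$ is bounded, Taylor's formula gives, for fixed $a$,
$$\ln\mathcal Te^{a\phi}=a\phi+\tfrac{\sigma^2}2\big(a\nabla^2\phi+a^2\|\nabla\phi\|^2\big)+O(\varrho^{-3}). \tag{17}$$
Hence $\ln g_2=\phi+\phi_1+O(\varrho^{-3})$, where
$$\phi_1=\tfrac{\sigma^2}2\big(\nabla^2\phi+(\alpha-1)\|\nabla\phi\|^2\big).$$
A bounded shift changes $\phi_1$ by $O(\varrho^{-3})$. Applying (17) with $a=1$ therefore yields
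$$\ln g_3=-\tfrac{(\alpha-1)\sigma^2}{2}\big(2\nabla^2\phi+\alpha\|\nabla\phi\|^2\big)+O(\varrho^{-3}).$$
Direct differentiation gives
$$-2\nabla^2\phi-\alpha\|\nabla\phi\|^2=\frac{n-2}{\alpha\varrho^2}\Big(2n-(n+2)\frac{\|x\|^2}{\varrho^2}\Big)\ge\frac{(n-2)^2}{\alpha\varrho^2}.$$
For large $R$, it follows that $g_3-1\ge\ln g_3\ge\lambda/\varrho^2$ everywhere. Substituting in (16) proves (7).

(ii) Put $F=f^{\alpha/2}$. Hölder's inequality and the weighted arithmetic-geometric mean inequality give
$$(\mathcal Tf)^\alpha\le(\mathcal TF)^{2(\alpha-1)}\big(\mathcal T(F^2)\big)^{2-\alpha}\le(\alpha-1)(\mathcal TF)^2+(2-\alpha)\mathcal T(F^2).$$
Integrating and using Plancherel, we obtain
$$\mathcal J(f)\ge(\alpha-1)\big(\|F\|_2^2-\|\mathcal TF\|_2^2\big)\ge c\int\min\{1,\|\omega\|^2\}|\hat F(\omega)|^2d\omega .$$
So the frequencies $\|\omega\|>t^{-1/2}$ contribute at most $ct\mathcal J(f)$ to $\|F\|_2^2=\|f\|_\alpha^\alpha$. By Hölder and Hausdorff–Young, the remaining frequencies contribute at most
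$$ct^{-n(\alpha-1)/2}\|F\|_{2/\alpha}^2=ct^{-n(\alpha-1)/2}\|f\|_1^\alpha .\qquad∎$$

## Appendix B: Proof of Theorem 1

*Step 1: Constants.* Since $N_f\kappa<\kappa_c$, we can choose $\alpha\in(1,2)$, $\vartheta\in(0,1)$, and $\lambda$ with
$$\alpha(\alpha-1)N_f\kappa<\vartheta\lambda<\lambda<(\alpha-1)\kappa_c/\alpha .$$
Take $R$ from Proposition 1.

Stack the followers' receptions from the leader as $y_k=m_k+\zeta_k$. Then $\|m_k\|^2/2\le\sum_j\Lambda(\|p_{1,k}-p_{j,k}\|)$. Recall that $r^2\Lambda(r)\to\kappa$ and that $\|z_k-p_{1,k}\|$ is bounded. Hence, for every sufficiently large $r_0$,
$$e^{\alpha(\alpha-1)\|m_k\|^2/2}\le1+\frac{\vartheta\lambda}{N_f}\sum_{j\ge2}\frac1{R^2+\|z_k-p_{j,k}\|^2} \tag{18}$$
whenever $z_k$ lies outside $\mathcal A_k:=\bigcup_{j\ge2}\{z:\|z-p_{j,k}\|\le r_0\}$. Fix such an $r_0$.

For $T\ge1$, let $\mathbb Q_T$ be the law with the leader muted at steps $0,\dots,T$. Let $\tau$ be the first $k>T$ with $z_k\in\mathcal A_k$. We will show that $\mathbb Q_T(\tau<\infty)$ is small. The constants below do not depend on $T$ or on the design, and they are unchanged by restarting.

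*Step 2: The unnormalized posterior.* Condition on all randomness except the leader's process noises and the $\zeta_k$. The followers' positions at step $k$ are then functions of $y_{0:k-1}$.

Let $\mathbb E_0$ denote expectation over independent standard Gaussian $y_0,y_1,\dots$. For $k\ge1$, let $f_k(z;y_{0:k})$ be the density of $(z_k,y_{0:k})$ on the event $\{\tau>k\}$ under $\mathbb Q_T$. It is taken relative to Lebesgue measure in $z$ and standard Gaussian measure in $y_{0:k}$. Then $\mathbb E_0\|f_k\|_1\le1$, and $f_1$ is a translate of the density of $\xi_0$.

The increment $\xi_k$ is independent of $(z_k,y_{0:k},\mathbf 1_{\{\tau>k\}})$. Therefore $f_{k+1}=\mathcal Tf_k$ for $k<T$, and
$$f_{k+1}=\mathbf 1_{\mathcal A_{k+1}^c}\,\ell\,\mathcal Tf_k\qquad(k\ge T).$$
Here $\ell$ is the conditional likelihood ratio of $y_{k+1}$ given $z_{k+1}$, $y_{0:k}$, and $\tau>k+1$.

The function $\ell$ is a mixture of the functions $e^{m^Ty_{k+1}-\|m\|^2/2}$. Each has $\alpha$th Gaussian moment $e^{\alpha(\alpha-1)\|m\|^2/2}$. By convexity, the $\alpha$th moment of $\ell$ is at most the right side of (18). Applying (7) at each follower's position gives, for all $k\ge1$,
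$$
\mathbb E_0\big[\|f_{k+1}\|_\alpha^\alpha\mid y_{0:k}\big]\le\|\mathcal Tf_k\|_\alpha^\alpha+\vartheta\mathcal J(f_k)=\|f_k\|_\alpha^\alpha-(1-\vartheta)\mathcal J(f_k). \tag{19}
$$

*Step 3: Decay.* With $0/0=0$, put
$$a_k=\mathbb E_0\|f_k\|_\alpha,\qquad b_k=\mathbb E_0\frac{\mathcal J(f_k)}{\|f_k\|_\alpha^{\alpha-1}},\qquad\beta=1-\frac1\alpha,\qquad\nu=\frac{n\beta}2 .$$
Concavity of $t\mapsto t^{1/\alpha}$ and (19) give
$$a_{k+1}\le a_k-\tfrac{1-\vartheta}{\alpha}\,b_k. \tag{20}$$

One of the two terms on the right of (8) is at least half the left side. Hence
$$\|f\|_\alpha\le ct\,\mathcal J(f)/\|f\|_\alpha^{\alpha-1}+ct^{-\nu}\|f\|_1 .$$
Taking expectations gives $a_k\le c_1tb_k+c_1t^{-\nu}$ for all $t\ge1$. We may assume $c_1\ge a_1\ge a_k$.

If $a_k>0$, the choice $t=(2c_1/a_k)^{1/\nu}$ gives $b_k\ge ca_k^{1+1/\nu}$. By (20) and convexity, $a_{k+1}^{-1/\nu}\ge a_k^{-1/\nu}+c$. Thus
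$$a_k\le ck^{-\nu}. \tag{21}$$

*Step 4: Probability of an encounter.* The volume of $\mathcal A_{k+1}$ is bounded, and (7) gives $\int_{\mathcal A_{k+1}}(\mathcal Tf_k)^\alpha\le c\mathcal J(f_k)$. For $k\ge T$, two applications of Hölder's inequality yield
$$\mathbb Q_T(\tau=k+1)=\mathbb E_0\int_{\mathcal A_{k+1}}\mathcal Tf_k\le c\,\mathbb E_0\mathcal J(f_k)^{1/\alpha}\le c\,b_k^{1/\alpha}a_k^{\beta}.$$
By (20), $\sum_{k\ge K}b_k\le ca_K$. So for $K\ge T$, Hölder's inequality and (21) give
$$\sum_{K\le k<2K}\mathbb Q_T(\tau=k+1)\le c\,a_K^{1/\alpha}(Ka_K)^\beta\le cK^{-(n-2)\beta/2}.$$
Sum over $K=T,2T,4T,\dots$ and remove the conditioning of Step 2. Since $n\ge3$, we can fix $T$ with $\mathbb Q_T(\tau<\infty)\le1/2$.

*Step 5: Almost sure loss.* By (5), $D(\mathbb Q_T\|\mathbb P)\le(T+1)N_f\Lambda(0)$. Then (6) gives $\mathbb P(\tau=\infty)\ge\varepsilon_0$ for a constant $\varepsilon_0>0$.

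Let $E$ be the event that $z_k\in\mathcal A_k$ only finitely often. By restarting, $\mathbb P(E\mid\mathcal F_k)\ge\varepsilon_0$ for every $k$. Lévy's zero-one law gives $\mathbb P(E)=1$. Since $r_0$ can be arbitrarily large, $r_k\to\infty$ almost surely. ∎

## Appendix C: Proof of Theorem 2

Choose $\bar\kappa>N_f\kappa$ such that $s:=\sqrt{3\bar\kappa}/\sigma<\eta+2$. Suppose that a design is $\eta$-stable. By Markov's inequality, there is a constant $\bar r$ with
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb P(r_k\le\bar r)\ge\frac12. \tag{22}$$

*Step 1: An escaping leader.* Let $G$ have density $\pi^{-2}(1-\|x\|^2)^{-1/2}$ on the unit ball of $\mathbb R^3$. Then $\mathbb E\|G\|^2=3/4$. The integral of $(1-\|x\|^2)^{-1/2}$ along any chord is $\pi$. Polar coordinates about $q$ therefore give
$$\sup_q\mathbb E\|G-q\|^{-2}\le2. \tag{23}$$

Define $\mathbb Q$ as follows. Mute the leader at all steps, draw $G$, and put
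$$\mu_l=\frac{aG}{2\sqrt l},\qquad a^2=8\sigma\sqrt{\bar\kappa/3}.$$
For $l\ge l_0$, multiply the density of the leader's noises at step $l$ by $1+\mu_l^T\xi_l/\sigma^2$. Choose $l_0$ so that this factor lies in $[1/2,3/2]$.

Given $G$, the increment $\xi_l$ now has mean $\mu_l$. The relative entropy of this change is $\|\mu_l\|^2/(2\sigma^2)+O(l^{-3/2})$. By convexity, the total up to step $T$ is at most
$$\frac{3a^2}{32\sigma^2}\ln T+c. \tag{24}$$

*Step 2: Cost of muting.* Under $\mathbb Q$, the vector $X_k=(z_k-z_0)/\sqrt k$ converges in law to $aG+\sigma\zeta$, with $\zeta$ an independent standard Gaussian. Its densities are uniformly bounded by Lemma 1.

The functions $\min\{\|x-q\|^{-2},H\}$ are bounded and Lipschitz uniformly in $q$, so their expectations converge uniformly in $q$. The density bound makes the truncation error $O(H^{-1/2})$. With (23), we get
$$\limsup_{k\to\infty}\sup_q\mathbb E_{\mathbb Q}\|X_k-q\|^{-2}\le2/a^2 .$$

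For any $\kappa'>\kappa$,
$$\Lambda(\|p_{1,k}-q\|)\le\kappa'\|z_k-q\|^{-2}+c\mathbf 1\{\|z_k-q\|\le c\}.$$
The last event has probability $O(k^{-3/2})$, and the followers are independent of the leader under $\mathbb Q$. By Lemma 2 and (24), the relative entropy up to step $T$ is at most
$$\Big(\frac{3a^2}{32\sigma^2}+\frac{2\bar\kappa}{a^2}\Big)\ln T+c=\frac s2\ln T+c. \tag{25}$$

*Step 3: Long excursions.* Choose $s'\in(s,\eta+2)$. Lemma 1 gives
$$\mathbb Q(r_i\le\bar r)\le ci^{-3/2},\qquad\mathbb Q(r_l<\varepsilon\sqrt l)\le c(\varepsilon+l^{-1/2})^3 .$$
Fix $\varepsilon$ small and $T_0$ large. For every $l\ge T_0$, the event
$$\{r_i>\bar r\text{ for }T_0\le i\le l,\ \ r_l\ge\varepsilon\sqrt l\}$$
then has $\mathbb Q$-probability at least $s/s'$. By (6) and (25), its $\mathbb P$-probability is at least $cl^{-s'/2}$.

Let $E_{k,l}$ be this event shifted to start at step $k$, intersected with $\{r_k\le\bar r\}$. By restarting,
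$$\mathbb P(E_{k,l})\ge cl^{-s'/2}\,\mathbb P(r_k\le\bar r).$$
For fixed $t$, two events $E_{t-l,l}$ can occur together only if their starting steps differ by less than $T_0$. So at most $T_0$ of them occur. For $t\ge T_1\ge T_0$, this gives
$$T_0\,\mathbb Er_t^\eta\ge c\sum_{l=T_0}^{T_1}l^{(\eta-s')/2}\,\mathbb P(r_{t-l}\le\bar r).$$
Average over $t$, use (22), and let $T_1\to\infty$. The sum diverges because $(\eta-s')/2>-1$. This contradicts $\eta$-stability. ∎

## Appendix D: Proof of Theorem 3

The position $p_{1,k}$ contains the independent summand $\sum_{l<k}(k-1-l)hw^v_{1,l}$. For $k\ge4$, at least $k/2$ of its coefficients are at least $hk/4$. By Lemma 1, $p_{1,k}$ has density at most $ck^{-3n/2}$.

Put $\psi'=\min\{\psi,3/4\}$, so that $2/3<\psi'<n$. Splitting at distance $k^{3/2}$ gives
$$\sup_q\mathbb E(1+\|p_{1,k}-q\|)^{-\psi}\le ck^{-3\psi'/2},$$
which is summable in $k$.

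Let $X=\sum_{k\ge0}\sum_{j\ge2}(1+\|p_{1,k}-p_{j,k}\|)^{-\psi}$, and let $\mathbb Q$ mute all steps. By independence, $\mathbb E_{\mathbb Q}X\le c_1$, uniformly over designs and initial states. Thus $\mathbb Q(X\le2c_1)\ge1/2$ and $D(\mathbb Q\|\mathbb P)\le\Gamma c_1$. By (6),
$$\mathbb P(X\le2c_1)\ge\varepsilon_0:=\tfrac14e^{-2\Gamma c_1}.$$

Divide time into blocks, ending a block as soon as its contribution to $X$ exceeds $2c_1$. Each block contributes at most $2c_1+N_f$. By restarting, each block never ends with conditional probability at least $\varepsilon_0$. Hence $\mathbb EX\le(2c_1+N_f)/\varepsilon_0$, which proves (9). The other claims follow from (9) and $C\le\Lambda$. ∎

## Appendix E: Proof of Theorem 4

The followers act separately, so it suffices to treat one follower $j$.

(i) We may assume $\kappa<\infty$. Use (10), (12), and
$$q_{j,k+1}=q_{j,k}+\sigma\chi_L(y_{j,1,k}).$$
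Then $x_k=z_k-q_{j,k}$ has the bounded increments $\xi_k-\sigma\chi_L(y_{j,1,k})$.

Put $\gamma=\sqrt{2\kappa}/\sigma>n+\eta$ and $s=\eta+2$. By (13) and (14), Lemma 3 applies for large $L$ and large $\|x_k\|$. Hence, for all $x_k$,
$$\mathbb E[\|x_{k+1}\|^{\eta+2}\mid\mathcal F_k]\le\|x_k\|^{\eta+2}-c\|x_k\|^\eta+c'.$$
Summing over $k$ and using (11) gives $\eta$-stability.

(ii) Put $e_k=p_{1,k}-p_{j,k}+\Delta_{j,1}$ and $v_k=v_{1,k}-v_{j,k}$. The follower applies $u_{j,k}=\chi_1(y)/h$, where $y$ consists of the first $n$ coordinates of $y_{j,1,k}$.

The mean of a clipped Gaussian is an odd function of its shift, with positive derivative at zero. So the leader can give $\chi_1(y)$ any conditional mean of norm at most $c_2\sqrt{\varUpsilon(r)}$, where $r$ is the current distance.

For $a,b\in\mathbb R^n$, let
$$H(a,b)=\|a\|^2+a^Tb+\|b\|^2,\qquad H_1(a,b)=6\|a\|^2+4a^Tb+2\|b\|^2 .$$
Both forms are positive definite, and $H_1=\nabla H\cdot(3a,b)\le7H$. The equation $H(a/\rho^3,b/\rho)=1$ therefore defines a function $\rho(a,b)>0$ that is smooth away from the origin. Set $\rho(0,0)=0$. We have $\rho(t^3a,tb)=t\rho(a,b)$ for $t>0$. On $\{H=1\}$,
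$$\nabla\rho\cdot(b,-a-b)=-H/H_1\le-1/7. \tag{26}$$

For a gain $A\ge1$, put
$$\rho_k=\rho(Ae_k/h,\,v_k),\qquad(a,b)=\big(Ae_k/(h\rho_k^3),\,v_k/\rho_k\big).$$
For large $\rho_k$, the leader gives $\chi_1(y)$ the mean $A(a+b)/\rho_k$. This is feasible because $r\le c\rho_k^3$ and $t^2\varUpsilon(ct^3)\to\infty$. Otherwise the leader sends zero.

For large $\rho_k$, (1) gives $\rho_{k+1}=\rho_k\,\rho(a+X_1,b+X_2)$, where
$$X_1=\frac{Ab}{\rho_k^2}+O\Big(\frac A{\rho_k^3}\Big),\qquad\mathbb E[X_2\mid\mathcal F_k]=-\frac{A(a+b)}{\rho_k^2},\qquad\|X_2\|\le\frac c{\rho_k}.$$
The last constant does not depend on $A$. With $m=3\eta+2$, Taylor's formula and (26) give
$$\mathbb E[\rho_{k+1}^m\mid\mathcal F_k]\le\rho_k^m-\big(mA/7-c_m-o(1)\big)\rho_k^{m-2}$$
as $\rho_k\to\infty$, where $c_m$ does not depend on $A$.

Fix $A$ large. If $\rho_k$ is bounded, so is $\rho_{k+1}$. Hence the conditional mean is at most $\rho_k^m-\rho_k^{3\eta}+c$ in all cases. Summing over $k$ and using $\|e_k\|\le c\rho_k^3$ completes the proof. ∎

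## Appendix F: Proof of Theorem 5

We may assume $\kappa<\infty$. Put $\gamma=\sqrt{2N_f\kappa}/\sigma>n-2$, and fix $0<s<\min\{1,\gamma-n+2\}$. A stage has $I$ rounds, where
$$H=K^{(n+1)/s},\qquad I=\lceil K^{n+1}H^2\rceil .$$

We first analyze an ideal stage without decoding errors, in which all followers have the same reference $q$. Let $x_i=(z-q)/\sqrt K$ at the start of round $i=0,1,\dots$. The stage starts at a step $k\le K$ with $q=z_0$. So $\|x_0\|\le c\sqrt K\le K$ for large $K$.

*Step 1: Drift.* The increment over one round is
$$X=x_{i+1}-x_i=K^{-1/2}\sum_{\text{round}}\xi_k-\sigma N_f^{-1/2}\sum_jY_j .$$
For fixed $L$, each of its moments is bounded uniformly in $K$.

Condition on the past and on the process noises of the listening phase. These determine all positions during that phase. The normalized sums of the receptions are then $\mu_j+\zeta_j$, with known means $\mu_j$ and independent standard Gaussian $\zeta_j$.

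By the maximal Azuma inequality, $z$ moves by at most $\sqrt{K\|x_i\|}$ during listening, except with probability at most $ce^{-c\|x_i\|}$. Outside this exceptional event, (13) gives
$$\mu_j=\sqrt{2\kappa}\,x_i/\|x_i\|^2+o(\|x_i\|^{-1})\qquad(\|x_i\|\to\infty),$$
uniformly in $K$.

The $Y_j$ are bounded and the rounding is unbiased. Given only the past, (14) therefore yields
$$\Big\|\mathbb EX+\frac{\sigma^2\gamma x_i}{\|x_i\|^2}\Big\|\le\frac{\varepsilon_L+o(1)}{\|x_i\|},$$
$$\|\mathbb EXX^T-2\sigma^2I_n\|\le\varepsilon_L+O(K^{-1/4})+o(1),$$
where $\varepsilon_L\to0$ as $L\to\infty$.

Choose $L$ and then $K_0$ large. Lemma 3 gives $R,c,c'$, independent of $K\ge K_0$, such that
$$\mathbb E[\|x_{i+1}\|^s\mid\text{past}]\le\|x_i\|^s-c(1+\|x_i\|)^{s-2}+c'\mathbf 1\{\|x_i\|<R\}. \tag{27}$$

*Step 2: Success of an ideal stage.* Call a round successful if $\|z-q\|\le1$ at the end of its listening phase.

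We use the local limit theorem [18, Thm. 19.1]. For i.i.d. centered vectors with a bounded density and finite covariance, it states that the density of the normalized sum converges uniformly to the Gaussian density. Hence, for large $K$, a round with $\|x_i\|<R$ succeeds with conditional probability at least $cK^{-n/2}$.

Let $\tau$ be the first successful round. It follows that the expected number of rounds $i\le\tau$ with $\|x_i\|<R$ is at most $cK^{n/2}$.

Let $\tau'$ be the minimum of $\tau+1$, $I$, and the first $i$ with $\|x_i\|\ge H$. Summing (27) over $i<\tau'$ gives, for large $K$,
$$\mathbb E\|x_{\tau'}\|^s+c(1+H)^{s-2}\,\mathbb E\tau'\le K+cK^{n/2}\le K^n .$$
If no round succeeds, then $\|x_{\tau'}\|\ge H$ or $\tau'=I$. By Markov's inequality, this has probability at most
$$K^n/H^s+cK^nH^2/I=O(1/K).$$

*Step 3: Decoding errors.* Drive the actual and ideal stages by the same randomness. They agree until the first decoding error. Until then, the distances between followers are bounded independently of $K$, so their link gains are bounded below.

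Each bit is thus decoded wrongly with conditional probability at most $e^{-c\sqrt K}$. The probability of any error in the stage is at most $cI(\ln K)e^{-c\sqrt K}$, which tends to zero.

For large $K_0$, each actual stage therefore contains a successful round with a common reference with conditional probability at least $1/2$, whatever happened before. By the conditional Borel–Cantelli lemma, infinitely many stages do so almost surely. At each such success, (11) bounds $\delta_k$ by a constant independent of $K$. ∎
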